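# A Polynomial Lower Bound on Cloud Accesses for Deterministic Self-triggered Synchronization with Short Records over an Unknown Directed Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how often linear agents must access a cloud repository in order to synchronize with a leader. We consider all deterministic self-triggered rules in which an agent knows its own neighbors but not the graph, and in which each uploaded record, including the next access time, has at most $b$ bits. The dynamics is stabilizable, and the leader follows one of finitely many free trajectories, two of which cannot be tracked simultaneously.

If all $N$ agents lie within $D$ directed edges of the leader, periodic polling needs $D+O(1)$ accesses per agent. We prove that every such rule needs $(1-o(1))D$ accesses of some agent on some such graph, provided that $D\to\infty$ and $D^3b\log^2N=o(N)$. In this range, self-triggering does not improve the worst case even by a constant factor. With records of $O(\log N)$ bits, directed graphs therefore require $\Omega(N^{1/3}/\log N)$ accesses, whereas $O(\log N)$ suffice on undirected graphs. The lower bound assumes no deadline, disturbance or memory limit, and it holds even when the leader has a single bit to communicate.

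## 1 Introduction

Event-triggered and self-triggered controllers were introduced into multi-agent systems to save communication [1]. Most of them save transmissions but keep the receivers listening. This is impossible for underwater vehicles, which must surface both to send and to receive.

Cloud-mediated control removes the need to listen. At an access, an agent reads the records that its neighbors have left in a passive repository, writes its own record, and decides when to return. Such rules were designed for single integrators by Nowzari and Pappas [2] and Bowman et al. [3], and for double integrators by Adaldo et al. [4]. Namba and Takaba [5] treated general linear agents over a directed graph, and proved bounded synchronization without Zeno behavior. These rules are deterministic, and a record consists of a few numbers.

These works show that particular rules are correct. They do not say how much the best rule could save over periodic polling. Optimality has been studied for single integrators on undirected graphs, under different communication models [6, 7]. The closest results come from distributed computing, where the cost is the number of rounds in which a processor is awake:

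- Broadcast needs $\Omega(\log N)$ awake rounds [8].
- On undirected graphs, Barenboim and Maimon [9] attain $O(\log N)$, deterministically and with short messages.
- Dufoulon et al. [10] prove polynomial awake lower bounds for problems such as computing the diameter. Their method requires much information to cross a small cut, so it does not apply to the delivery of one bit.

For directed networks, there are also lower bounds on the running time of aggregation [11] and of radio broadcast with collisions [12]. In the cloud model, waiting is free and there are no collisions. We know of no earlier superlogarithmic lower bound for delivering one bit in such a model.

In this paper, we show that passing from undirected to unknown directed graphs has an exponential price for deterministic rules with $b$-bit records. Let $k$ be at most a small multiple of $(N/(b\log^2N))^{1/3}$. Against every such rule we construct a graph in which every agent is within about $k$ edges of the leader, but only about $k$ agents are affected by the leader until some agent has exceeded $k$ accesses (Theorem 1). Polling is thus asymptotically optimal in this range of depths (Theorem 2).

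The proof builds the execution first and the graph afterwards. It borrows two tools: the density-restoring partition of Göös et al. [13], and the spread lemma [14, 15, 16]. Tools of these two kinds were combined in communication complexity by Lovett et al. [17]. The new difficulty is that the agents can together name far more than $N$ neighbors, each reacting to the others at times of its own choice. We force all these names into a small set of agents, and hide a path outside that set.

**Notational Conventions:** Logarithms are to base 2, and $[M]:=\{1,\dots,M\}$. For a tuple $s\in[M]^I$ and $J\subseteq I$, we write $s_J$ for the restriction of $s$ to $J$. The values $s_a$, $a\in I$, are the *entries* of $s$.

## 2 Problem Formulation

### 2.1 Agent Model

Consider $N\ge2$ agents
$$\dot x_i=Ax_i+Bu_i,\qquad x_i\in\mathbb R^n,\quad u_i\in\mathbb R^m,\quad i\in[N],$$
with $(A,B)$ stabilizable. One agent is the *leader*. It applies zero input and starts at a point $\xi$ of a known finite set $\Xi\subset\mathbb R^n$. The other agents are *followers*, and their initial states are arbitrary. A tolerance $\epsilon\ge0$ is given.

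**Assumption 1.** There are $\xi,\xi'\in\Xi$ with $\limsup_{t\to\infty}\|\mathrm e^{At}(\xi-\xi')\|>2\epsilon$.

Thus no trajectory tracks both possible leaders. Whenever $A$ is not Hurwitz, some set $\Xi$ of two points satisfies the assumption.

### 2.2 Communication Model

#### 2.2.1 Cloud Repository

Agent $i$ may read the records of a set $\mathcal N_i$ of *neighbors*. Every agent makes its first access at time $0$. An access at time $t$ is instantaneous and has three parts.

1. The agent reads the records that its neighbors wrote strictly before $t$.
2. It writes a record in $\{0,1\}^b$, where $b\ge1$.
3. It selects an input signal, which it applies until its next access.

The next access time lies in $]t,\infty]$, where $\infty$ means that the agent never returns. As in [5], this time is published. We only require that it be some fixed function of the agent's label and of the records that the agent has written so far.

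**Assumption 2.** The rule is deterministic. The decisions of agent $i$ depend only on $i$, its role, $\mathcal N_i$, $x_i(0)$ and the records it has read. The rule may be designed for given $A,B,\Xi,\epsilon,N$ and a given class of graphs, but it is the same for all graphs and leaders in that class.

The agents have perfect clocks and unlimited memory. The lower bound allows them to read all past records of their neighbors and to use arbitrary inputs. The upper bounds use only the latest records and inputs held constant between accesses.

#### 2.2.2 Accessibility Graph

The time-invariant graph $\mathcal G$ has an edge $(j,i)$ when $j\in\mathcal N_i$. If a set proposed for $\mathcal N_i$ contains $i$, that element is ignored. We only consider graphs in which the leader has a directed path to every agent. The *depth* is the largest distance from the leader to an agent.

### 2.3 Problem Description

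**Problem 1.** For a class of graphs, find a rule that achieves
$$\limsup_{t\to\infty}\|x_i(t)-\mathrm e^{At}\xi\|\le\epsilon\qquad\forall i\in[N]$$
for every graph and leader in the class and all initial states. Minimize its *cost*, the largest number of accesses made by one agent in any of these executions.

Let $\mathcal K(N,D,b)$ be the least cost for the class of directed graphs of depth at most $D$. It is $\infty$ if no rule has finite cost.

**Remark 1.** A record in [5] consists of two times, a state and an input. That rule falls under Assumption 2 once these numbers are rounded and its design constants are chosen for a class of graphs rather than for one graph. Rules that keep accessing the cloud forever have infinite cost, but Theorem 1 still applies to their first $k$ accesses.

## 3 Limits of Cloud-mediated Self-triggered Synchronization

We first design an adversary that produces all the records while leaving most neighbor sets undecided. We then show that enough freedom remains, and use it to choose a bad graph. The section ends with the upper bounds.

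Fix an integer $k\ge1$ and $\theta\in\,]0,1]$ with
$$k^3\,b\log^2N\le c\,\theta^3N, \tag{1}$$
where $c>0$ is an absolute constant specified in Section 3.2. Put
$$\delta:=\frac\theta8,\quad M:=N-1,\quad q:=\frac{1+\delta}M,\quad \Delta:=\Big\lceil\frac{12kb}\delta\Big\rceil,\quad E:=\Big\lceil\frac{\delta M}{8k}\Big\rceil .$$
For our choice of $c$, condition (1) implies $2\le\Delta\le N$.

### 3.1 Adversary Design

Undecided neighbors are represented by a nonempty family $\mathcal S\subseteq[M]^I$ of tuples, where $I\subseteq[\Delta]$. Its *weight* is $w(\mathcal S):=|\mathcal S|\,q^{|I|}$. The family is *spread* if
$$|\{s\in\mathcal S: s_J=x\}|\le q^{|J|}|\mathcal S|\qquad\forall J\subseteq I,\ \forall x\in[M]^J. \tag{2}$$
A *piece* of $\mathcal S$ is a pair $(\mathcal P,J)$ such that the tuples of $\mathcal P\subseteq\mathcal S$ agree on $J$, and their restrictions to $I\setminus J$ form a spread family. The weight of the piece is the weight of that family, $|\mathcal P|\,q^{|I|-|J|}$.

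The first lemma is a weighted form of the partition in [13].

**Lemma 1.** Let $\mathcal S$ be partitioned into classes $\mathcal C_\alpha$, where the tuples of $\mathcal C_\alpha$ agree on $J_\alpha$. Let $\pi_\alpha>0$ satisfy
$$\sum_\alpha\pi_\alpha q^{|J_\alpha|}\le\tfrac12. \tag{3}$$
Then there are disjoint pieces that cover at least half of $\mathcal S$, such that each piece $(\mathcal P,J)$ has $\mathcal P\subseteq\mathcal C_\alpha$, $J\supseteq J_\alpha$ and weight at least $\pi_\alpha w(\mathcal S)$ for some $\alpha$.

*Proof.* Treat each class separately, starting from $\mathcal R=\mathcal C_\alpha$. While $|\mathcal R|\ge\pi_\alpha q^{|J_\alpha|}|\mathcal S|$, choose $J\supseteq J_\alpha$ and $x\in[M]^J$ to maximize $|\mathcal P|q^{-|J|}$, where $\mathcal P=\{s\in\mathcal R:s_J=x\}$. Then remove $\mathcal P$ from $\mathcal R$.

If the restrictions of $\mathcal P$ to $I\setminus J$ violated (2), fixing the offending coordinates would increase the maximum. Hence $(\mathcal P,J)$ is a piece. Comparison with the choice $J=J_\alpha$ gives $|\mathcal P|q^{-|J|}\ge\pi_\alpha|\mathcal S|$, which is the weight bound. By (3), the tuples left over in all classes form at most half of $\mathcal S$. ∎

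We use the spread lemma in the following form.

**Fact 1** ([15], [16]). There is an absolute constant $K\ge1$ with the following property. Let $S$ be a random subset of a finite set $\Omega$, with $|S|\le\Delta$ and $\Delta\ge2$. Suppose that $\Pr(T\subseteq S)\le\rho^{|T|}$ for all $T\subseteq\Omega$. Keep each element of $\Omega$ independently with probability $\min\{1,K\rho\log\Delta\}$. Then, with probability at least $1/2$, the kept set contains a member of the support of $S$.

It implies that one small pool of agents can supply neighbors to everybody.

**Lemma 2.** Consider at most $N$ spread families, in each of which at least half of the tuples are marked. There is a set $W\subseteq[M]$ with $|W|\le32K\Delta\log^2N$ such that every family has a marked tuple with all its entries in $W$.

*Proof.* Identify a tuple $s$ with the subset $\{(a,s_a):a\in I\}$ of $\Omega=[\Delta]\times[M]$. By (2), a uniformly chosen marked tuple of one family satisfies the hypothesis of Fact 1 with $\rho=2q\le4/M$.

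Take the union of $\lceil\log(4N)\rceil\le4\log N$ independent kept sets. With probability at least $3/4$, it contains a marked tuple of every family. Its expected size is at most $16K\Delta\log^2N$, so with probability at least $1/2$ its size is at most twice this number. Choose an outcome with both properties and project it onto $[M]$. ∎

Now fix a rule satisfying Assumption 2, and truncate it so that a follower never returns after its $k$-th access. Until a leader is chosen in Section 3.3, all $N$ agents are followers with zero initial state. Agent $N$ is called the *hub*. It will be a neighbor of every other follower.

A *log* is a list of records for each agent. The list determines the agent's access times so far, and also its next access time, which we call *pending*. A set $\mathcal N$ *explains* agent $i$ if agent $i$ writes exactly its logged list when it has neighbor set $\mathcal N$ and reads the logged records of these neighbors. For a given log, this property does not depend on the neighbor sets of the other agents.

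The adversary maintains a log and a set $\mathcal X\subseteq[M]$ of *committed* agents. All other agents, including the hub, are *open*. Two invariants hold.

- **(I1)** Each committed agent $i$ has a permanent neighbor set, with $N\in\mathcal N_i\subseteq\mathcal X\cup\{N\}$, that explains it.
- **(I2)** Each open agent $i$ has a set $F_i\subseteq\mathcal X$ and a spread family $\mathcal S_i\subseteq[M]^{I_i}$. For every $s\in\mathcal S_i$, it is explained by
$$\mathcal N_i(s):=\{N\}\cup F_i\cup\{s_a:a\in I_i\}.$$

Initially the log is empty, all pending times are $0$, $\mathcal X=F_i=\emptyset$ and $\mathcal S_i=[M]^\Delta$.

**Refinement.** Suppose that, for some open agents, we are given a partition of $\mathcal S_i$ and numbers $\pi_\alpha$ satisfying (3). For these agents, mark the tuples covered in Lemma 1. For the other open agents, mark all tuples. Lemma 2 gives a pool $W$ and, for each open agent $i$, a marked tuple $s^i$ with entries in $W$. Then proceed as follows.

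- Commit each open agent $i\in W$ to the neighbor set $\mathcal N_i(s^i)$.
- For each open agent $i\notin W$ with a given partition, take the piece $(\mathcal P,J)$ that contains $s^i$. Add the entries of $s^i_J$ to $F_i$, and replace $\mathcal S_i$ by the restriction of $\mathcal P$ to $I_i\setminus J$.

Afterwards $W\subseteq\mathcal X$, so both invariants still hold. The remaining neighbor sets of a refined agent all come from one class $\mathcal C_\alpha$, and its new weight is at least $\pi_\alpha$ times its old weight.

**Rounds.** The adversary repeats the following four steps until all pending times are infinite.

*Step 1 (horizon).* Let $t'$ be the smaller of the pending time of the hub and the $E$-th smallest pending time of the other open agents. The latter is $\infty$ if there are fewer than $E$ such agents. An open agent is *active* if its pending time is finite and at most $t'$. Let $\mathcal D$ be the set of open agents whose pending time is strictly less than $t'$. Then
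$$N\notin\mathcal D,\qquad|\mathcal D|\le E-1<\frac{\delta M}{8k}.$$

*Step 2 (removing $\mathcal D$ from the tuples).* For each active agent, classify its tuples $s$ by the set $J_\alpha=\{a:s_a\in\mathcal D\}$ and the values $s_{J_\alpha}$. Since $q\le2/M$,
$$\sum_\alpha q^{|J_\alpha|}\le(1+q|\mathcal D|)^\Delta\le\mathrm e^{\delta\Delta/(4k)}.$$
Hence (3) holds with $\pi_\alpha=\frac12\mathrm e^{-\delta\Delta/(4k)}$. Perform a refinement. Now no tuple of an active agent that is still open has an entry in $\mathcal D$.

*Step 3 (choosing the records).* The committed agents read only each other and the hub, and the hub writes nothing new before $t'$. Their records up to time $t'$ are therefore determined by running the rule. Open agents outside $\mathcal D$ write nothing new before $t'$.

Let $i$ be active and still open, and let $s\in\mathcal S_i$. By Step 2, all the records written before $t'$ by the members of $\mathcal N_i(s)$ are now determined. So is the list of new records that $i$ would write at times up to and including $t'$ with this neighbor set.

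Classify the tuples by this list, with $J_\alpha=\emptyset$, and give a list of $j\ge1$ records the value $\pi_\alpha=2^{-j(b+2)}$. There are at most $2^{jb}$ lists of length $j$, and $\sum_{j\ge1}4^{-j}<1/2$, so (3) holds. Perform a second refinement.

*Step 4 (extending the log).* Extend the lists of all committed agents up to time $t'$ by running the rule. For each active agent that is still open, append the list of its chosen class.

Invariant (I1) holds for the longer log by construction. Invariant (I2) holds for inactive open agents because they made no new access. Consider an active open agent $i$ and a member of $\mathcal N_i(s)$. If this member was committed before Step 3, its records are those computed in Step 3. Otherwise it lies outside $\mathcal D$, so it wrote nothing new before $t'$, whether or not it has since been committed. Hence $i$ reads exactly what Step 3 assumed, and (I2) holds.

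### 3.2 Guarantee of Remaining Freedom

Set $c:=2^{-24}/K$. Since $\Delta\le13kb/\delta$ and $M\ge N/2$, condition (1) gives
$$\frac{21k^2}{\delta}\cdot32K\Delta\log^2N\le\delta M. \tag{4}$$
In particular $\delta M\ge4k\Delta\ge1$.

**Lemma 3.** The adversary stops after finitely many rounds. At that point:

1. every open agent has $I_i\ne\emptyset$;
2. there is a set $\mathcal X^*\subseteq[M]$, with $\mathcal X\subseteq\mathcal X^*$ and $|\mathcal X^*|\le\delta M$, such that every agent is explained by a subset of $\mathcal X^*\cup\{N\}$ that contains $N$.

*Proof.* In a round with $t'<\infty$, either the hub or at least $E$ other agents make an access. A round with $t'=\infty$ is the last one. Each agent makes at most $k$ accesses, so the number of rounds is at most
$$k+\frac{kM}E+1\le\frac{10k^2}\delta .$$

An agent that stays open starts with weight $(1+\delta)^\Delta\ge\mathrm e^{\delta\Delta/2}$. It is active in at most $k$ rounds and writes at most $k$ records. Its final weight is therefore at least
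$$\mathrm e^{\delta\Delta/2}\cdot2^{-k}\mathrm e^{-\delta\Delta/4}\cdot2^{-k(b+2)}\ \ge\ \mathrm e^{3kb}\,2^{-4kb}\ >\ 1.$$
A family with $I_i=\emptyset$ has weight $1$. This proves the first claim.

Apply Lemma 2 once more to the open agents, with all tuples marked, and put $\mathcal X^*:=\mathcal X\cup W$. The invariants supply the required explaining sets. At most $21k^2/\delta$ pools have been used in total, so (4) gives $|\mathcal X^*|\le\delta M$. ∎

### 3.3 Analysis of the Number of Accesses

The log is now complete. We use the remaining freedom to choose a path along which the access times are badly ordered.

**Lemma 4.** There are distinct agents $y_0=N,y_1,\dots,y_{\ell+1}$, times $d_0>\dots>d_\ell=0$, and explaining sets $\mathcal N_i\ni N$ for all $i\ne y_{\ell+1}$, such that:

1. $\ell\le(1+\theta)k$;
2. for $0\le j\le\ell$, we have $y_{j+1}\in\mathcal N_i$ if and only if $i=y_j$;
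3. $d_0$ is the last logged access time of the hub, and, for $j<\ell$, $d_{j+1}$ is the last logged access time of $y_{j+1}$ strictly before $d_j$.

*Proof.* Start with $y_0$ and $d_0$. Suppose that the open agents $y_0,\dots,y_j$, the times $d_0,\dots,d_j$ and one tuple for each of $y_0,\dots,y_{j-1}$ have been chosen, with $j\le2k$. Let $\mathcal U_j$ be the set of entries of these tuples, so that $|\mathcal U_j|\le j\Delta$.

If $d_j>0$, every agent has a last access before $d_j$, because it has one at time $0$. Let $\mathcal L_j$ consist of the $\lceil(1-4\delta)M\rceil$ agents of $[M]$ for which this access is latest, with ties broken arbitrarily. If $d_j=0$, let $\mathcal L_j=\emptyset$. In both cases $|\mathcal L_j|\le(1-3\delta)M$.

Fix $a\in I_{y_j}$, which exists by Lemma 3. We want a tuple $s\in\mathcal S_{y_j}$ such that
$$s_a\notin\mathcal L_j\cup\mathcal X^*\cup\mathcal U_j,\qquad\text{and no entry of }s\text{ lies in }\{y_1,\dots,y_j\}. \tag{5}$$
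By (2), the fraction of tuples that violate (5) is at most
$$q\big[(1-3\delta)M+\delta M+2j\Delta\big]\le(1+\delta)(1-\delta)<1 .$$
Choose a tuple that satisfies (5), give $y_j$ the set $\mathcal N_{y_j}(s)$, and put $y_{j+1}:=s_a$. This agent is open because it lies outside $\mathcal X^*$. If $d_j=0$, stop with $\ell=j$. Otherwise define $d_{j+1}$ by claim 3.

Since $y_{j+1}\notin\mathcal L_j$, every member of $\mathcal L_j$ has an access in $[d_{j+1},d_j[$. These intervals are disjoint, and the agents of $[M]$ make at most $kM$ accesses in total. Every time $d_j$ that is defined therefore has
$$j\le\frac k{1-4\delta}\le(1+\theta)k\le2k .$$
This justifies the induction and proves claim 1.

Give every agent outside the path its explaining set from Lemma 3. These sets and the sets $F_{y_j}$ lie in $\mathcal X^*\cup\{N\}$, which contains none of $y_1,\dots,y_{\ell+1}$. By (5), $y_{j+1}$ occurs in no chosen tuple except that of $y_j$. This proves claim 2. ∎

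We can now state the main result.

**Theorem 1.** Let $k\ge1$ and $\theta\in\,]0,1]$ satisfy (1), and consider any rule with $b$-bit records that satisfies Assumption 2. One can choose a leader, neighbor sets for the followers, and a set $P$ of at most $(1+\theta)k$ followers such that:

1. the depth of the graph is at most $(1+\theta)k+2$, and each follower has $O(kb/\theta)$ neighbors;
2. if the followers start at zero, then, until some follower makes its $(k+1)$-th access, each follower outside $P$ follows a fixed trajectory that does not depend on the initial state or the behavior of the leader.

The neighbor set of the leader is arbitrary. In particular, the graph can be made strongly connected.

*Proof.* Take the sets of Lemma 4, let $y_{\ell+1}$ be the leader, and put $P=\{y_1,\dots,y_\ell\}$. The path from the leader to the hub has $\ell+1$ edges, and every other follower reads the hub. Each follower has at most $\Delta+1$ neighbors. This proves claim 1. If the leader reads everybody, the graph is strongly connected.

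The original and truncated rules agree until the first $(k+1)$-th access of a follower, so it suffices to consider the truncated rule. Call a logged access *protected* if it belongs to a follower outside $P$, or if it belongs to $y_j\in P$ and occurs no later than $d_j$. We show by induction on time that every protected access takes place, reads the logged records and writes the logged record.

At time $0$ nothing is read, and the claim follows because $\mathcal N_i$ explains $i$. Consider a protected access of agent $i$ at time $t>0$. By Lemma 4, a neighbor of $i$ is either a follower outside $P$, or it is $y_{j+1}$ and $i=y_j$. In the second case $0<t\le d_j$. Thus $j<\ell$, and the logged accesses of $y_{j+1}$ before $t$ occur no later than $d_{j+1}$.

Hence all logged accesses before $t$, both of $i$ and of its neighbors, are protected. By induction they took place as logged. Records determine the next access times, so these agents made no other access before $t$, and $i$ does access the cloud at $t$. It reads the logged records, and it writes its logged record because $\mathcal N_i$ explains it.

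A follower outside $P$ therefore always reads the logged records, whatever the leader does. This fixes its input and its trajectory. ∎

### 3.4 Algorithms

Two simple rules complete the picture. Both use accesses at multiples of a period $h>0$.

Once a follower knows $\xi$, it needs only $n$ further accesses. Its error $e=x_i-\mathrm e^{At}\xi$ is then known to it and obeys $\dot e=Ae+Bu_i$. By stabilizability, the current error is the sum of a reachable vector and a vector in the stable subspace of $A$. For all but countably many $h$, sampling with a zero-order hold preserves the reachable subspace [18], and we fix such an $h$. Then $n$ held input values cancel the reachable part. Afterwards the input is zero and the rest of the error decays exponentially.

**Algorithm 1 (polling).** The leader writes $\xi$ at time $0$. Each follower accesses the cloud at times $0,h,2h,\dots$ until it reads $\xi$. It then copies $\xi$ into its record, steers as above, and stops.

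A follower at distance $d$ from the leader makes $d+n+1$ accesses. A record holds an element of $\Xi$ or a blank, together with a stop bit.

The second rule adapts the tree merging of Barenboim and Maimon [9] to the cloud, and we claim no novelty for it. The agents are partitioned into rooted trees, initially singletons, and each tree is named after its root. A record holds the agent's tree name, parent and depth, its next access time, and $O(1)$ auxiliary labels and flags. In an *upward pass*, every agent makes one access, in decreasing order of depth. A *downward pass* uses increasing order. Two passes let a tree compute a minimum over its members and announce it.

**Algorithm 2 (undirected graphs).** After the initial access, repeat the following steps $\lceil\log N\rceil$ times.

1. Each tree that is adjacent to a tree with a smaller name selects one edge to such a tree. It moves its root to its own endpoint of that edge, keeping its name for now. An upward pass reverses the path to the old root, and a downward pass updates the other depths. The new root takes the other endpoint as its parent.
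2. Each agent makes one access, in lexicographic order of (name, depth). Its parent, if it has one, comes earlier. The agent adopts the parent's new name and the parent's new depth plus one.
3. Two passes tell each tree whether it took part in a merger. Two trees that did not are never adjacent, by step 1. Each such tree joins an adjacent tree, if there is one, by the procedure of step 1 and a downward pass that updates names and depths.

Finally, distribute $\xi$ by an upward and a downward pass, and steer.

Each repetition costs $O(1)$ accesses per agent, and it at least halves the number of trees until one remains. Each pass lasts $O(N^2)$ periods, so access times take $O(\log N)$ bits.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold.

1. If $\theta\in\,]0,1]$, $D\ge4$, $b\ge\log|\Xi|+2$ and $D^3b\log^2N\le c\,\theta^3N$, then
$$\frac{D-2}{1+\theta}<\mathcal K(N,D,b)\le D+n+1 .$$
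In particular, for fixed $n$ and such $b$, we have $\mathcal K(N,D,b)=(1+o(1))D$ whenever $D\to\infty$ and $D^3b\log^2N=o(N)$.
2. With no restriction on the depth,
$$\mathcal K(N,N-1,b)\ge\Big(\frac{cN}{b\log^2N}\Big)^{1/3}.$$
3. On connected undirected graphs, Problem 1 has a solution of cost $O(\log N)+n$ with records of $O(\log N)+\log|\Xi|$ bits.

*Proof.* Algorithms 1 and 2 give the upper bounds.

Let $k$ satisfy (1), and suppose that a rule of cost at most $k$ solves Problem 1 on all graphs of depth at most $(1+\theta)k+2$. On the graph of Theorem 1, no agent makes a $(k+1)$-th access. The hub therefore has the same trajectory for the two leader states $\xi,\xi'$ of Assumption 1. The triangle inequality gives $\limsup\|\mathrm e^{At}(\xi-\xi')\|\le2\epsilon$, a contradiction. Hence the cost is at least $k+1$.

For claim 1, take $k=\lfloor(D-2)/(1+\theta)\rfloor$. For claim 2, take $\theta=1$ and let $k$ be the integer part of the stated bound. If $k=0$, claim 2 is trivial. ∎

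**Remark 2.** Theorem 1 also applies to the sleeping model of [9] with one-way links, when an awake processor sends the same $O(\log N)$-bit message on all its outgoing links. The cloud simulates an awake round by two accesses, one to write and one to read, and a record carries the message and the round numbers. Hence a deterministic one-bit broadcast algorithm that runs in polynomially many rounds has awake complexity $\Omega(N^{1/3}/\log N)$ on strongly connected digraphs.

## 4 Illustrative Example

Take the oscillators simulated in [5],
$$A=\begin{bmatrix}0&-0.4\\0.4&0\end{bmatrix},\qquad B=I_2,$$
with $\Xi=\{0,[1,0]^{\mathsf T}\}$ and $\epsilon<1/2$. Assumption 1 holds because $\mathrm e^{At}$ is a rotation. The followers only have to learn whether the leader rests or oscillates.

Let $b=C\log N$ for a sufficiently large constant $C$. Theorem 2 gives the following worst-case costs for deterministic rules.

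| Class of unknown graphs | Least cost |
|---|---|
| Undirected, any depth | $O(\log N)$ |
| Directed, depth at most $D$, with $D\to\infty$ and $D=o(N^{1/3}/\log N)$ | $(1+o(1))D$ |
| Directed, any depth | between $\Omega(N^{1/3}/\log N)$ and $N+2$ |

The constant $c$ is small and has not been optimized. These are asymptotic statements, and they give no useful bound for a team of four agents.

## 5 Concluding Remarks

We have proved that deterministic cloud-mediated synchronization with records of logarithmic length needs polynomially many accesses on unknown directed graphs, although logarithmically many suffice on undirected graphs. For growing depths of order $o((N/(b\log^2N))^{1/3})$, periodic polling is optimal in the worst case, including the leading constant.

In that range, a rule can improve on polling only by using randomization, longer records or prior knowledge of the graph, or by giving up the worst-case guarantee. The present argument does not limit such rules. It also leaves open the exact growth rate, between $N^{1/3}$ and $N$ up to logarithms, when the depth is unrestricted.
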